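\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{|||#1|||}

\begin{document}

\title{A Short Proof of the Degree--Weight Tradeoff for Decision Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Podolskii and Proskurin proved that every decision list on $\{0,1\}^n$ is the
sign of an integer polynomial of degree at most $d$ and weight
$2^{O(n/d^2+d\log d)}$. For $d=O((n/\log n)^{1/3})$ this matches Beigel's
lower bound $2^{\Omega(n/d^2)}$.

We give a short self-contained proof. It does not cut the list into sublists.
We write one formula for the whole list, check its sign with one inequality,
and make the coefficients integral by a standard sampling argument. The
resulting weight is $2^{O(n/d^2+d)}$, so Beigel's bound is tight for all
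$d=O(n^{1/3})$. The same formula gives the known upper bound on Hamming balls.
\end{abstract}

\section{Introduction}

This paper is about how large the coefficients of a low-degree polynomial must
be if its sign is to compute a decision list.

\begin{definition}
Let $S\subseteq\{0,1\}^n$ and $f\colon S\to\{-1,1\}$. A polynomial threshold
function (PTF) for $f$ is a polynomial $p$ with integer coefficients such that
$f(x)p(x)>0$ for all $x\in S$. Its weight is the sum of the absolute values of
its coefficients.
\end{definition}

\begin{definition}
A decision list $L$ of length $r$ consists of literals $\ell_1,\ldots,\ell_r$
in the variables $x_1,\ldots,x_n$ and outputs $b_1,\ldots,b_{r+1}\in\{-1,1\}$.
We set $L(x)=b_i$ if $\ell_i$ is the first literal true on $x$, and
$L(x)=b_{r+1}$ if there is none.
\end{definition}

Every decision list has a linear PTF of weight $2^{O(n)}$, obtained by giving
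the literals geometrically decreasing coefficients. The question is how much
weight a higher degree can save. It matters in learning theory, where the
degree governs the running time of the Winnow algorithm on monomials and the
weight governs the number of its mistakes~\cite{KS}.

Beigel~\cite{Beigel} found a decision list that needs weight
$2^{\Omega(n/d^2)}$ in degree $d$. Klivans and Servedio~\cite{KS} came within
logarithmic factors of this, with degree $O(\sqrt h\log h)$ and weight
$2^{O(n/h+\sqrt h\log^2h)}$ for any $h<n$. Servedio, Tan and Thaler~\cite{STT}
studied larger degrees. The main theorem of Podolskii and
Proskurin~\cite[Theorem~5 and Corollary~2]{PP} gives degree $O(\sqrt h)$ and
weight $2^{O(n/h+\sqrt h\log h)}$, that is, weight $2^{O(n/d^2+d\log d)}$ in
degree $d$. It shows that Beigel's bound is tight for
$d=O((n/\log n)^{1/3})$.

\paragraph*{Our results}
We give a simpler proof of the theorem of Podolskii and Proskurin, in a
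slightly stronger form: for every $d\ge1$, every decision list on $\{0,1\}^n$
has a PTF of degree at most $d$ and weight $2^{O(n/d^2+d)}$
(Theorem~\ref{main}). The only outside facts in the proof are the definition
of the Chebyshev polynomials and Hoeffding's inequality.

Two by-products follow. Together with known lower bounds, the theorem
determines the worst-case weight for every degree: it is
$2^{\Theta(n/d^2+n^{1/3})}$. Also, a change of parameters recovers the upper
bound of~\cite{PP} on Hamming balls.

\paragraph*{Our techniques}
The proof in~\cite{PP} has three layers. The first is a univariate
approximator of Sherstov~\cite[Theorem~3.7]{Sherstov}, assembled from two
Chebyshev polynomials, a truncated power series and an amplifying polynomial.
That construction has to be reopened to bound its coefficients and
denominators. The second layer approximates short lists pointwise. The third,
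taken from~\cite{KS}, cuts the list into blocks and combines their
approximators, with an error analysis of its own.

We keep one idea of~\cite{PP}: a true literal that comes after $t$ other true
literals should contribute $O(1/t^2)$ relative to the first one, so that these
contributions are summable. We achieve this along the entire list at once.
Start from a linear form whose coefficients decrease geometrically, but only
by a factor $1+\Theta(1/d^2)$ per step. Damp each term by a polynomial in the
\emph{geometrically discounted} number of earlier true literals. This number
stays bounded however long the list is, so no blocks are needed. Moreover, the
discount cancels against the coefficient of the term, and exactly the decay
$1/t^2$ remains. This use of discounting is the new step.

The other ingredients are classical. The damping polynomial is the square of
the Fej\'er kernel. Borwein, Erd\'elyi and K\'os~\cite{BEK} used a kernel of
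this kind to get a polynomial $g$ of degree $O(\sqrt n)$ with
$g(0)>|g(1)|+\cdots+|g(n)|$. The passage to integer coefficients is the
sampling argument of Bruck and Smolensky~\cite{BS}. We prove what we need of
both.

\paragraph*{Organization}
Section~\ref{prelim} contains the two classical ingredients. The main theorem
is proved in Section~\ref{cube}, and Section~\ref{balls} treats Hamming balls.

\section{Preliminaries}\label{prelim}

For a real polynomial $p$, let $\norm p$ be the sum of the absolute values of
its coefficients. This norm is subadditive and submultiplicative. We identify
a literal with the polynomial $x_j$ or $1-x_j$, which has norm at most $2$.
Logarithms are to base $2$.

We may assume that a decision list tests each variable at most once, since the
outcome of a second test is already determined when it is reached. Hence
$r\le n$. We also put $\ell_{r+1}=1$ and count it as a literal. Then $L(x)$ is
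always the output of the first true literal.

The Chebyshev polynomial $T_m$ has degree $m$ and is defined by
$T_m(\cos\theta)=\cos m\theta$. Equivalently, $T_0=1$, $T_1(z)=z$ and
$T_m(z)=2zT_{m-1}(z)-T_{m-2}(z)$.

\begin{lemma}[Fej\'er kernel]\label{kernel}
For every integer $m\ge1$,
\[
q(y)=\frac{1-T_m(1-y)}{m^2y}
\]
is a polynomial of degree $m-1$ with $q(0)=1$, $\norm q\le5^m$, and
$|q(y)|\le\frac{2}{m^2y}$ for $0<y\le1$.
\end{lemma}

\begin{proof}
The constant term of $T_m(1-y)$ is $T_m(1)=1$. So $q$ is a polynomial, and its
coefficients are the other coefficients of $T_m(1-y)$ divided by $-m^2$. The
norms $c_j=\norm{T_j(1-y)}$ satisfy $c_0=1$, $c_1=2$ and
$c_j\le4c_{j-1}+c_{j-2}$, whence $\norm q\le c_m\le5^m$. For $y=1-\cos\theta$
we have $q(y)=\frac{1-\cos m\theta}{m^2(1-\cos\theta)}$. The numerator lies in
$[0,2]$, and the fraction tends to $1$ as $\theta\to0$. \qed
\end{proof}

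\begin{lemma}[Sampling, after~\cite{BS}]\label{sampling}
Let $S\subseteq\{0,1\}^n$ and $f\colon S\to\{-1,1\}$. Let $p$ be a real
polynomial with $f(x)p(x)\ge\frac12$ on $S$, and put $W=\norm p$. Then $f$ has
a PTF of degree at most $\deg p$ and weight at most $N=\lceil8nW^2\rceil$.
\end{lemma}

\begin{proof}
Write $p=\sum_Ma_MM$ as a combination of monomials. Let $P$ be the sum of $N$
independent samples, each equal to $\sign(a_M)M$ with probability $|a_M|/W$.
For fixed $x\in S$, the number $f(x)P(x)$ is a sum of $N$ independent
variables in $[-1,1]$, each with mean $\mu=f(x)p(x)/W\ge1/(2W)$. By
Hoeffding's inequality~\cite{Hoeffding}, such a sum is nonpositive with
probability at most $e^{-N\mu^2/2}\le e^{-n}$. Since $|S|e^{-n}<1$, some
outcome $P$ has the correct sign on all of $S$. \qed
\end{proof}

\section{Decision lists on the Boolean cube}\label{cube}

\begin{theorem}\label{main}
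For every integer $d\ge1$, every decision list $L$ on $\{0,1\}^n$ has a PTF of
degree at most $d$ and weight $2^{O(n/d^2+d)}$.
\end{theorem}

\begin{proof}
Let $m=\lceil d/2\rceil$ and take $q$ from Lemma~\ref{kernel}. Put
$\delta=4/m^2$ and $w_i=(1+\delta)^{r+1-i}$, so that
$w_1\ge\cdots\ge w_{r+1}=1$. Define
\begin{equation}\label{formula}
p=\sum_{i=1}^{r+1}b_i\,\ell_i\,\bigl(w_i\,q(y_i)\bigr)^2,
\qquad\text{where}\qquad
y_i=\delta\sum_{j<i}\frac{w_i}{w_j}\,\ell_j .
\end{equation}
The degree of $p$ is at most $2m-1\le d$. The coefficients of the literals in
$y_i$ are positive and add up to at most
$\delta\sum_{s\ge1}(1+\delta)^{-s}=1$. Hence $0\le y_i\le1$ on the cube, and
$\norm{y_i}\le2$.

\smallskip\noindent\emph{Sign.}
Fix $x$, and let $\ell_a$ be the first true literal. Then $y_a=0$, so the
$a$-th term of $p$ equals $b_aw_a^2=L(x)w_a^2$. False literals contribute
nothing. Now let $\ell_i$ be a true literal preceded by exactly $t\ge1$ true
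literals. Each of these literals $\ell_j$ has $w_j\le w_a$, so
$y_i\ge\delta tw_i/w_a$. By Lemma~\ref{kernel},
\[
|w_i\,q(y_i)|\le\frac{2w_i}{m^2y_i}\le\frac{2w_a}{m^2\delta t}=\frac{w_a}{2t}.
\]
Each value of $t$ occurs at most once, and therefore
\begin{equation}\label{margin}
L(x)p(x)\ge w_a^2\Bigl(1-\sum_{t\ge1}\frac1{4t^2}\Bigr)\ge\frac12 .
\end{equation}

\smallskip\noindent\emph{Weight.}
We have $w_i\le e^{\delta n}$ and $\norm{q(y_i)}\le5^m2^m$, so
\[
\norm p\le2(n+1)\,e^{8n/m^2}\,100^m .
\]
Lemma~\ref{sampling} turns $p$ into a PTF of weight
$n^{O(1)}2^{O(n/d^2+d)}$. The factor $n^{O(1)}$ is absorbed because
$n/d^2+d\ge n^{1/3}$. \qed
\end{proof}

The main theorem of~\cite{PP} is contained in the following restatement.

\begin{corollary}
For $1\le h<n$, every decision list on $\{0,1\}^n$ has a PTF of degree
$O(\sqrt h)$ and weight $2^{O(n/h+\sqrt h)}$. For $1\le d=O(n^{1/3})$, it has
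a PTF of degree at most $d$ and weight $2^{O(n/d^2)}$.
\end{corollary}

\begin{proof}
For the first statement take $d=\lceil\sqrt h\,\rceil$. For the second, note
that $d=O(n/d^2)$ in this range. \qed
\end{proof}

\begin{remark}\label{rounding}
The bound of~\cite{PP} itself needs no randomness. There are at most
$K=(n+1)^d$ monomials of degree at most $d$. Rounding each coefficient of
$2Kp$ to the nearest integer changes its values on the cube by at most $K/2$,
so by~\eqref{margin} no sign changes. This explicit PTF has weight
$2^{O(n/d^2+d\log n)}=2^{O(n/d^2+d\log d)}$. Indeed, $\log n\le4\log d$ if
$d\ge n^{1/4}$, and $d\log n=O(\sqrt n)=O(n/d^2)$ otherwise.
\end{remark}

It remains to compare Theorem~\ref{main} with the lower bounds. The decision
list ODD-MAX-BIT$_n$ outputs $(-1)^i$, where $i$ is the largest index with
$x_i=1$, and $i=0$ if there is none.

\begin{theorem}[Beigel~\cite{Beigel}]\label{beigel}
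There is $c>0$ such that, for all $n,d\ge1$, the weight $W$ of any PTF of
degree at most $d$ for ODD-MAX-BIT$_n$ on $\{0,1\}^n$ satisfies
$\log(2W)\ge cn/d^2$.
\end{theorem}

A lower bound $2^{\Omega(n^{1/3})}$ for every degree follows from the
communication bound of Buhrman, Vereshchagin and de Wolf~\cite{BVW}. For
completeness, we derive it below from Theorem~\ref{beigel} by a standard
random restriction.

\begin{corollary}\label{all}
For every $d\ge1$, the least $W$ such that every decision list on $\{0,1\}^n$
has a PTF of degree at most $d$ and weight at most $W$ is
$2^{\Theta(n/d^2+n^{1/3})}$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{main} with degree
$\min(d,\lfloor n^{1/3}\rfloor)$. For the lower bound, by Theorem~\ref{beigel}
it suffices to show that any PTF for ODD-MAX-BIT$_n$ has weight
$W=2^{\Omega(n^{1/3})}$. We may assume that the PTF is multilinear. It has at
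most $W$ monomials.

Set $x_n=0$ if $n$ is odd. Then set each pair $(x_{2j-1},x_{2j})$ to $(0,0)$
independently with probability $\frac12$. What remains is ODD-MAX-BIT on the
surviving variables. A monomial of degree above $D=2\log(4W)$ meets more than
$\log(4W)$ pairs, so it survives with probability less than $1/(4W)$. With
probability at least $\frac12$, at least half of the pairs survive. Hence some
restriction leaves at least $\lfloor n/2\rfloor$ variables and degree at most
$D$. Theorem~\ref{beigel} gives $D^2\log(2W)\ge c\lfloor n/2\rfloor$, so
$\log W=\Omega(n^{1/3})$. \qed
\end{proof}

\section{Decision lists on Hamming balls}\label{balls}

Let $\{0,1\}^n_{\le k}$ be the set of inputs with at most $k$ ones. Here only
a few literals can be true together, so formula~\eqref{formula} works without
discounting.

\begin{theorem}[{\cite[Corollary~5]{PP}}]
For $n\ge2$ and $1\le k\le n$, every decision list on $\{0,1\}^n_{\le k}$ has
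a PTF of degree $O(\sqrt k)$ and weight $n^{O(\sqrt k)}$.
\end{theorem}

\begin{proof}
If the list has a $(k+1)$-st negated literal, that literal is true whenever it
is reached, because $k$ other variables then equal $1$. So we can end the list
there and make its output the default. Now at most $k$ literals are negated,
and at most $2k$ of $\ell_1,\ldots,\ell_r$ are true at any point of the ball.

Use~\eqref{formula} with $m=\lceil\sqrt{8k}\,\rceil$,
$\delta=4/m^2\le1/(2k)$ and all $w_i=1$. Then $0\le y_i\le1$ on the ball. The
proof of~\eqref{margin} used only this, $\delta=4/m^2$ and
$w_1\ge\cdots\ge w_{r+1}=1$, so~\eqref{margin} still holds. Finally,
$\norm{y_i}\le n/k$, which gives $\norm p\le2(n+1)(5n/k)^{2m}$. Apply
Lemma~\ref{sampling}. \qed
\end{proof}

The lower bound on Hamming balls in~\cite{PP} is a separate result, and we do
not revisit it.

\section{Discussion}

The proof of Theorem~\ref{main} also works for inputs in $\{-1,1\}^n$, where
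the literals are $(1\pm x_j)/2$ and monomials still take values in $[-1,1]$.
Corollary~\ref{all} does not carry over: on that domain, the upper bound
of~\cite{STT} gives much smaller weight for large $d$. Our argument does not
determine the tradeoff there beyond $d=O(n^{1/3})$.

The polynomial~\eqref{formula} and its rounding in Remark~\ref{rounding} are
explicit, whereas the improvement from $d\log d$ to $d$ in the exponent relies
on sampling. It would be interesting to have an equally short explicit integer
polynomial of weight $2^{O(n/d^2+d)}$.

\end{document}
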